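# Constructive Approximation and Polynomial-Time Sure Convergence for Generic Multi-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that neural networks with randomly perturbed parameters can be learned in polynomial time from high-precision responses, with no assumption on the shape of the input distribution. The result covers fully connected leaky ReLU networks of any fixed depth, and fully connected ReLU networks of any fixed depth up to the probability that a whole layer is inactive. It also covers indicator networks of unbounded depth and fan-in in which every neuron has an output weight. The algorithm has two guarantees. (1) Constructive approximation: on admissible inputs, the probability of an inaccurate prediction is of order $\log n/n$, times a polynomial in the dimension and the number of neurons. (2) Sure convergence: training stops after polynomially many updates, whatever the size or order of the sample. The algorithm uses lattice reduction to turn each scalar response into an unknown linear mixture of hidden features. It then predicts from these mixtures by a semidefinite relaxation, without identifying any neuron. Inputs must have finite precision and the response noise must be exponentially small. Under standard cryptographic assumptions, neither the noise restriction nor the exception for inactive layers can be removed for ReLU networks.

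## 1 Introduction

Approximation theory explains which functions a neural network can represent (Barron, 1993; Schmidt-Hieber, 2020). It says much less about whether a good predictor can be computed from data. The question is open in many cases even when the target is itself a small network and there is no noise.

Chi (2025) approaches it with o1Neuro, a deep network of sparse indicator neurons trained by random search. Its training reaches a greedy optimum with probability tending to one, a property called *sure convergence*. The number of update rounds is bounded only in one example: a noiseless linear model with binary features and rapidly decaying coefficients. That paper also asks how shallow dense networks compare with deep sparse ones in optimization efficiency.

A polynomial bound for all targets would contradict standard cryptographic assumptions, even with one hidden layer (Daniely and Vardi, 2021). Hardness also persists for certain networks with random or randomly perturbed weights (Daniely and Vardi, 2020; Daniely et al., 2023a). This has supported the view that efficient learning needs assumptions on both the weights and the input distribution.

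Our starting point is a feature of Chi's example: the coefficients are so well separated that one response determines all the relevant features. Generic weights are separated in a weaker, arithmetic sense. We show that this weaker separation suffices for learning on arbitrary input distributions. In particular, after a small random perturbation of the parameters:

- Networks with one hidden layer of indicator or ReLU neurons are learnable in time polynomial in the dimension $p$ and the number of neurons $N$.
- Indicator networks of *any depth and fan-in* are learnable in polynomial time if every neuron has an output weight. So are such ReLU networks with finite-precision hidden weights, away from zero pre-activations.
- Fully connected leaky ReLU networks with $L$ hidden layers are learnable in time $(p+N)^{O(L^2)}$. So are ReLU networks, up to the probability that a whole layer is inactive.

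These results locate the difficulty in the known hardness constructions. When responses are precise enough, dense weights and adversarial inputs do not make these generic networks hard to learn. The obstruction is a part of the network that leaves no trace in the output.

The results concern computational possibility. The polynomials have high degree, the predictor does not have the target's architecture, and the noise must be exponentially small. We therefore report no experiments.

Section 2 introduces the population models and the sample algorithm. Section 3 states the guarantees and the corresponding hardness results. The Supplementary Material contains all proofs.

### 1.1 Related Work

We know of no earlier distribution-free algorithm that learns any of the above classes from random examples in time polynomial in both $p$ and $N$. This includes the case of one hidden layer.

#### 1.1.1 Learnability of Neural Networks

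Existing distribution-free algorithms need bounded fan-in (Lee et al., 1996), or time exponential in the weight norms and inverse accuracy (Goel et al., 2017). For Gaussian inputs, Awasthi et al. (2021) learn one hidden layer with perturbed weights. Chen et al. (2021) learn deep networks on Gaussian inputs in time exponential in their size. Daniely et al. (2023b) give an approximation scheme for random networks of constant depth on the sphere.

Abbe et al. (2021) and Allen-Zhu and Li (2023) exploit contributions of lower layers to the output, under distributional and structural assumptions. Kocaoglu et al. (2014) exploit generic coefficients of sparse polynomials, in time exponential in the sparsity. Several of these methods tolerate far more noise than ours.

Other work gives the learner more information. Daniely and Granot (2023) allow queries, and Magen et al. (2026) use supervision of all neuron activations. Bakshi et al. (2019) and Ge et al. (2019) observe a full-rank linear mixture of one hidden layer, with Gaussian and symmetric inputs respectively. Example 1 below allows general inputs and depth in that last setting, under a margin condition.

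#### 1.1.2 Lattice and Convex Methods

Our decoding step adapts the first step of the attack of Nguyen and Stern (1999) on hidden subset sums. Song et al. (2021) use lattice reduction to learn a periodic neuron. Hidden subset sum attacks go on to recover the hidden binary vectors, assuming that they are random; Coron and Gini (2020) do so with quadratic equations. Under a general input distribution the hidden neurons need not be identifiable, so our second step is different.

That step combines several known ideas:

- semidefinite relaxations of networks (Raghunathan et al., 2018);
- learning an objective from prediction errors (Collins, 2002);
- online learning by ellipsoids (Maass and Turán, 1994);
- optimal strategies of skew-symmetric preference games (Dudík et al., 2015);
- a determinant potential (Abbasi-Yadkori et al., 2011).

The main new ingredient is Lemma 8. It shows that a single bilinear preference selects the correct prediction at every input, in any coordinates for the hidden features.

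### 1.2 Notation

A *$B$-bit number* is an integer multiple of $2^{-B}$ of absolute value at most $2^B$. For $x\in\mathbb R^p$, write $\bar x=(1,x)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a skew-symmetric bilinear form $\theta$, it is the Euclidean norm of the coefficients above the diagonal, so that $|\theta(Z,Z')|\le\|\theta\|\|Z\|\|Z'\|$. Absolute constants are denoted by $C$ and $C_0$. The accuracy $\varepsilon$ and confidence level $\delta$ are negative powers of two.

## 2 Population Models and the Sample Algorithm

### 2.1 Population Network Models

A network has hidden neurons $h_v=\psi(z_v)$ for $v=1,\dots,N$. The pre-activation $z_v$ is an affine function of $x$ and $h_1,\dots,h_{v-1}$. The output is
$$f(x)=a_0+\sum_v a_vh_v(x).$$
Some parameters are *smoothed*, in the spirit of Spielman and Teng (2004).

**Condition 1.** The smoothed parameters are independent, lie in $[-2^B,2^B]$, and have densities bounded by $2^B$.

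Thus arbitrary parameters plus independent uniform noise qualify, even when the noise is exponentially small. We consider three models.

- **Model I.** The activation is $\psi(z)=\mathbf 1\{z>0\}$. The hidden weights and biases are arbitrary reals, and $a_0,\dots,a_N$ are smoothed. Every $B$-bit input is *admissible*.
- **Model II.** The activation is $\psi(z)=\max(z,0)$. The hidden weights and biases are arbitrary $B$-bit numbers, and $a_0,\dots,a_N$ are smoothed. A $B$-bit input is admissible if no $z_v$ vanishes there.
- **Model III.** The activation is $\psi(z)=\max(z,\alpha z)$ for a $B$-bit number $\alpha\in[0,1)$. There are $L$ fully connected hidden layers, and only the last has output weights. All weights and biases are smoothed. An input is *dead* if $\alpha=0$ and, in one of the layers $2,\dots,L$, every neuron has $z_v\le0$. All other $B$-bit inputs are admissible.

Put $S=p+N$ in Models I and II, and $S=(p+N)^{L^2}$ in Model III. A quantity is called *polynomial* if it is bounded by a fixed polynomial in $S$, $B$, $\log(1/\varepsilon)$ and $\log(1/\delta)$. The algorithm knows the model type and the size parameters. Responses are supplied as rationals with polynomially many bits.

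### 2.2 Sample-Level Algorithm

In each *round*, the algorithm passes through the training sample. It makes an *update* whenever its prediction differs from the response by more than $\varepsilon$. It stops after a round with no update, and we denote its final predictor by $\widehat f$. The algorithm is deterministic. Its constants are listed in Section A.

#### 2.2.1 Decoding the Responses

Each model can be written as $f(x)=c^\top\phi(x)$, with $\phi(x)$ rational and $c$ generic. In Models I and II, $\phi=(1,h_1,\dots,h_N)$. In Model III, $\phi$ has one coordinate for each path to the output.

The algorithm holds *basis examples* $x^{(1)},\dots,x^{(r)}$ whose vectors $\phi(x^{(i)})$ are linearly independent. Initially $r=0$. At an update with input $x$, it decides whether
$$\phi(x)=\sum_{i=1}^r q_i(x)\,\phi(x^{(i)})\tag{1}$$
has a solution $q(x)$, and computes it if so. Lemma 7 does this from the responses alone, although $\phi$ and $c$ remain unknown.

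If (1) has no solution, $x$ joins the basis and the inner learner below is restarted. Otherwise the inner learner is updated with the vector $\xi(x)$ of all monomials of degree at most $d$ in $(x,q(x))$, beginning with the constant $1$. We take $d=1$ in Models I and II, and $d=2L$ in Model III.

#### 2.2.2 The Inner Learner

Let $\Xi(x)=\bar x\otimes\xi(x)\in\mathbb R^m$ and $Z(x)=\Xi(x)\Xi(x)^\top$. Let $P_x=[-x,\ I_p]\otimes I$, so that $P_x\Xi(x')=(x'-x)\otimes\xi(x')$.

The inner learner stores examples $(x_k,y_k,Z_k)$ for $k\le t$, where $Z_k$ is the observed value of $Z(x_k)$. It also holds a skew-symmetric bilinear form $\theta$ on $m\times m$ matrices, with $\|\theta\|\le1$. This form is the current proposal of an ellipsoid method.

For $\lambda\in\mathbb R^t$, write $Z_\lambda=\sum_k\lambda_kZ_k$. Let $\mathcal K_j(x)$ be the set of $\lambda$ with $\|\lambda\|\le j$ for which $Z=Z_\lambda$ satisfies
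$$Z\succeq-j\eta I,\qquad |Z_{11}-1|\le j\eta,\qquad \|Z\|\le4j\Lambda^2,\qquad\|P_xZ\|\le j\Lambda\eta.\tag{2}$$
Here $\eta$ is small and $\Lambda$ is large. The constraints ask the signed weights $\lambda$ to imitate a probability distribution whose input equals $x$. Many activation patterns can meet them, and $\theta$ is a learned preference among those patterns.

**Prediction.** Search for a point of $\mathcal K_2(x)$ by the ellipsoid method. If none is found, predict $0$. Otherwise compute $\widehat\lambda\in\mathcal K_3(x)$ such that
$$\theta(Z_\lambda,Z_{\widehat\lambda})\le\eta\quad\text{for all }\lambda\in\mathcal K_3(x),\tag{3}$$
and predict $\sum_k\widehat\lambda_ky_k$. This step uses $x$ but not $\xi(x)$.

**Update.** Let $Z^\circ$ be the observed value of $Z(x)$. Call the example *covered* if
$$\min_\lambda\big\{\|\lambda\|^2+\eta^{-2}\|Z^\circ-Z_\lambda\|^2\big\}\le1.\tag{4}$$
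If it is not covered, store it. If it is covered, give the cut $\{\theta':\theta'(Z^\circ,Z_{\widehat\lambda})\ge\theta(Z^\circ,Z_{\widehat\lambda})\}$ to the ellipsoid method and adopt its next proposal.

## 3 Theoretical Foundations

Section A defines an integer $T$, a noise level $\nu$, and an event $\mathcal E$ that depends only on the smoothed parameters. Both $T$ and $\log(1/\nu)$ are polynomial. For $n>T$, put
$$\beta_n=\frac{T\log(n+1)+\log(2/\delta)}{n-T}.$$

### 3.1 Constructive Approximation

**Theorem 1.** *Consider Model I, II or III under Condition 1. Then $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, let $(\boldsymbol X,Y)$ have any law with $B$-bit inputs and $|Y-f(\boldsymbol X)|\le\nu$. Draw $n>T$ independent training examples.*

*(a) If $\boldsymbol X$ is admissible almost surely, then with probability at least $1-\delta$ over the sample,*
$$\mathbb P_{\boldsymbol X}\big(|\widehat f(\boldsymbol X)-f(\boldsymbol X)|>2\varepsilon\big)\le\beta_n.$$
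*The training time is $n$ times a polynomial, and each prediction takes polynomial time.*

*(b) In Model III, with no admissibility assumption, at most $(n+1)^{L-1}$ runs of the algorithm give a predictor $\widetilde f$ such that, with probability at least $1-\delta$,*
$$\mathbb P_{\boldsymbol X}\big(|\widetilde f(\boldsymbol X)-f(\boldsymbol X)|>2\varepsilon\big)\le\mathbb P(\boldsymbol X\text{ is dead})+3\sqrt{\beta_n}.$$

The event $\mathcal E$ does not depend on the input distribution. That distribution may therefore be chosen by an adversary who knows the perturbed network.

The exponent of $n$ is free of the dimension. For example, suppose in (a) that $|f|\le F$ and predictions are clipped to $[-F,F]$. The mean squared error is then at most $4\varepsilon^2+4F^2\beta_n$.

**Remark.** With binary features, $\widehat f$ is computed by a polynomial-size circuit of AND, OR and NOT gates. Each gate is an indicator neuron with at most two inputs. Hence $\widehat f$, rounded to a multiple of $\varepsilon$, is a polynomial-size network with the o1Neuro architecture, whose last layer holds its binary digits.

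### 3.2 Sure Convergence

The optimization guarantee needs no sampling assumption.

**Theorem 2.** *On $\mathcal E$, take any training set with admissible inputs and $|Y_i-f(\boldsymbol X_i)|\le\nu$, in any order. The algorithm makes at most $T$ updates, and each prediction and update takes polynomial time. It therefore stops within $T+1$ rounds, with $|\widehat f(\boldsymbol X_i)-Y_i|\le\varepsilon$ for every $i$.*

Theorem 2 rests on a result about the inner learner that uses neither lattices nor smoothing. We state it for circuits whose *wires* are real functions on a set $\mathcal X\subset\mathbb R^p$, arranged in $J$ layers. A *form at level $j$* is an affine function of $x$ and of the wires in layers below $j$, whose coefficients have absolute sum at most $\Lambda$.

**Condition 2.** There are at most $\Lambda$ wires, $\Lambda\ge\max(2,m,J)$, and the following hold on $\mathcal X$.

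1. Each wire in layer $j$ equals $\mathbf 1\{z>0\}$, or $\max(z,0)$, or $gz$, where $z$ is a form at level $j$. In the first two cases $|z|\ge1/\Lambda$. In the third, $g$ is an indicator wire from a lower layer.
2. The target $f$ and some function $w\ge1$ are forms at level $J+1$.
3. The first coordinate of $\xi$ is $1$, and $\|\Xi\|\le\Lambda$. The functions $f$, $w$, and $wu$ for every wire $u$ are linear in $\xi$, with coefficient vectors of norm at most $\Lambda$.

With $w=1$, the wires are unknown linear functions of the observed vector. Model III needs a nonconstant $w$, because its lower layers are seen only after multiplication by the slopes of higher layers.

**Theorem 3.** *Assume Condition 2. Suppose that at each update, $f(x)$ and the nonconstant coordinates of $\xi(x)$ are observed with errors of norm at most $\rho$, where $\rho\ge\varepsilon^5\Lambda^{-CJ}$ is defined in Section A. Then, on every sequence of inputs from $\mathcal X$, the inner learner makes at most $Cm^8J\log(\Lambda/\varepsilon)$ updates. Each prediction and update takes time bounded by a polynomial in $m$, $J$, $\log(\Lambda/\varepsilon)$ and the bit length of an example.*

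**Example 1.** Let an indicator or ReLU network have the vector response $A(h_1,\dots,h_N)^\top$, where $A$ is unknown and has full column rank. Take $\xi$ to be this response preceded by $1$, take $f$ to be any of its coordinates, and take $w=1$. Suppose the depth is fixed. Suppose also that the inputs, weights, $\|A\|$, $\|A^+\|$ and $1/|z_v|$ are polynomially bounded. Then Theorem 3 applies with *inverse-polynomial* noise and no smoothing.

### 3.3 Necessity of the Conditions

**Proposition 4.** *(a) Suppose some polynomial-time algorithm met the guarantee of Theorem 1(a) on all $B$-bit inputs, for Model III with $L=2$ and $\alpha=0$, or for the same architecture with indicator activations. Then intersections of halfspaces on the Boolean cube would be PAC learnable in polynomial time.*

*(b) Suppose some polynomial-time algorithm met that guarantee with $\nu=2^{-B/2}$, for Model III with $L=1$ and $\alpha=0$. Then all sums of ReLUs with integer weights on the Boolean cube would be PAC learnable in polynomial time.*

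The conclusion of (a) would give a polynomial-time algorithm for the $\widetilde O(k^{1.5})$-unique shortest vector problem in dimension $k$ (Klivans and Sherstov, 2009). The conclusion of (b) would refute the local pseudorandom generator assumption of Daniely and Vardi (2021). The two reductions adapt ideas of Daniely et al. (2023a) and Daniely and Vardi (2020), respectively.

Thus, for generic ReLU networks, $B/2$ bits of response precision do not suffice, while polynomially many do. We have not determined whether inverse-polynomial noise can be tolerated when the features are binary and the perturbation is much larger than the noise.

---

# Supplementary Material

Section A lists the constants and the algorithmic facts that we cite. Section B proves the main results, and Section C states and proves the technical lemmas.

## A Constants and Algorithmic Facts

**Decoding constants.** Let $D=N+1$ in Models I and II, and $D=2(p+1)(N+1)^L$ in Model III. Let $G$ be the least power of two with $G\ge2^{B(N+1)}(p+N+1)^N$. Put
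$$K=3(D+1)2^D(DG^2)^D,\qquad H=(D+1)KG^2,$$
$$\kappa=\Big(\frac{\delta}{2^{B+1}(N+1)(2H+1)^D}\Big)^{N+1},\qquad R=\Big\lceil\frac{4(D+1)K}{\kappa}\Big\rceil.$$

**The generic event.** In Model III, a *path* $\pi$ starts at an input coordinate or at a constant node, whose outgoing edges carry the biases. It follows the edges of the network and ends at a hidden neuron or at the output. Let $c_\pi$ be the product of the parameters along it. In Models I and II, let the $c_\pi$ be $a_0,\dots,a_N$.

In every model, the $c_\pi$ are at most $D$ distinct multilinear monomials in the smoothed parameters, each of degree at most $N+1$. The event $\mathcal E$ is that
$$\Big|\sum_\pi k_\pi c_\pi\Big|\ge\kappa\quad\text{for every nonzero integer vector }k\text{ with }\|k\|_\infty\le H.\tag{A.1}$$

**Inner constants.** Let $\Gamma=\Lambda^{C_0J}$ be as in Lemma 8, and put
$$s=\frac{\varepsilon}{4\Gamma},\qquad\eta=\frac{s^4}{22\Lambda^2},\qquad T_1=\Big\lceil2m^2\log_2\frac{34m^2\Lambda^4}{\eta^2}\Big\rceil,\qquad\rho=\frac{\eta}{48\Lambda^2T_1}.$$
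For Models I–III, take $J$ and $\Lambda$ from Lemma 6, and use the upper bound $(p+1)(p+D+1)^d$ for $m$. Let $T_0$ be the update bound in Theorem 3. Set $T=(D+1)(T_0+1)$ and $\nu=\min\{\rho,1/(RG)\}$.

We use three published facts.

**(F1)** Given a basis of an integer lattice of rank $k$, one can find in polynomial time a nonzero lattice vector at most $2^{(k-1)/2}$ times as long as the shortest (Lenstra et al., 1982).

**(F2)** Given $k$ and $\rho$, the central-cut ellipsoid method proposes points of the unit ball in $\mathbb R^k$, each with $\mathrm{poly}(k,\log(1/\rho))$ bits. After each proposal it receives a closed halfspace whose boundary contains the proposal. If all these halfspaces contain a common ball of radius $\rho$ inside the unit ball, there are at most $Ck^2\log(2k/\rho)$ of them. Each step takes polynomial time (Grötschel et al., 1988, Section 3.2).

**(F3)** Let a convex body be given by a membership oracle, together with known inner and outer balls. A convex function given by an evaluation oracle can be minimized over it to a prescribed accuracy, in time polynomial in the dimension and the encoding lengths of the data (Grötschel et al., 1988, Section 4.3). For a Lipschitz function, a small move toward the inner ball makes the answer exactly feasible.

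## B Proofs of Main Results

### B.1 Proof of Theorem 1

Apply Lemma 5 with degree $N+1$ to each of the at most $(2H+1)^D$ sums in (A.1). A union bound gives $\mathbb P(\mathcal E)\ge1-\delta$. The running time follows from Theorem 2.

The rest is the compression argument of Littlestone and Warmuth (1986). A predictor is determined by the ordered list of examples that caused its updates. There are at most $(n+1)^T$ index lists of length at most $T$. For a fixed list, at least $n-T$ examples are independent of the resulting predictor.

Define the error of a predictor as the probability that it differs from $Y$ by more than $\varepsilon$. Since $\nu\le\varepsilon$, it suffices to bound this error.

*Part (a).* By Theorem 2, $\widehat f$ fits every example. The probability that some list yields a predictor with error above $\beta_n$ that fits all the remaining examples is at most $(n+1)^Te^{-(n-T)\beta_n}=\delta/2$.

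*Part (b).* If layer $l$ is entirely inactive at $x$, then $f(x)$ is a constant depending only on $l$. So $f$ takes at most $L-1$ values on dead inputs.

The function $w$ in the proof of Lemma 6 is a polynomial in $\phi$. It vanishes at dead inputs and is positive at admissible ones. Hence $\phi$ differs between the two kinds of input. By (A.1), the values of $f$ then differ by at least $\kappa/G\ge8\nu$.

For each choice of at most $L-1$ training responses, delete the examples whose response is within $2\nu$ of a chosen one, and run the algorithm. Discard any run that reaches an undefined step or exceeds the bounds on its updates. Let $\widetilde f$ be the resulting predictor with the smallest error on the full sample.

One choice deletes exactly the dead examples. The training error of $\widetilde f$ is therefore at most the fraction of dead examples. By Hoeffding's inequality, each of the following holds with probability at least $1-\delta/2$:

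- that fraction is at most $\mathbb P(\boldsymbol X\text{ is dead})+\sqrt{\beta_n/2}$;
- for every list, the error exceeds the empirical error outside the list by at most $\sqrt{\beta_n/2}$.

Omitting the listed examples raises the empirical error by at most $T/(n-T)\le\beta_n$. This proves (b) when $\beta_n\le1$, and the claim is trivial otherwise. ∎

### B.2 Proof of Theorem 2

By Lemma 7, every decoding is correct. The basis therefore grows at most $D$ times.

Between these times, the inner learner receives only admissible inputs for which (1) is solvable. It receives $\xi(x)$ exactly, and a response with error at most $\rho$. Lemma 6 verifies Condition 2 on this set of inputs. Theorem 3 then allows at most $T_0$ updates before the next restart.

The total is at most $T$. The running times are polynomial because $m$, $J$ and $\log\Lambda$ are. ∎

### B.3 Proof of Theorem 3

Every observed matrix $Z^\circ$ is positive semidefinite and satisfies
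$$Z^\circ_{11}=1,\qquad P_xZ^\circ=0,\qquad\|Z^\circ\|\le4\Lambda^2,\qquad\|Z^\circ-Z(x)\|\le3\Lambda^2\rho.\tag{B.1}$$

*Step 1: few examples are stored.* Regard matrices as vectors in $\mathbb R^{m^2}$, and let $V=\eta^2I+\sum_k\operatorname{vec}(Z_k)\operatorname{vec}(Z_k)^\top$. The minimum in (4) equals $\operatorname{vec}(Z^\circ)^\top V^{-1}\operatorname{vec}(Z^\circ)$. Storing an uncovered example therefore at least doubles $\det V$. After $t\ge1$ stores,
$$2^t\le(17t\Lambda^4/\eta^2)^{m^2}.$$
Using $\log_2u\le u/2+1$ with $u=t/m^2$ gives $t\le T_1$.

*Step 2: predictions are computable.* Moving $\lambda$ by at most $\rho$ moves $Z_\lambda$ by at most $4\Lambda^2\sqrt{T_1}\rho\le\eta$. The operator norm of $P_x$ is $\|\bar x\|\le\Lambda$.

Suppose the example is covered, and let $\lambda^\circ$ attain (4). Then $\|\lambda^\circ\|\le1$ and $\|Z_{\lambda^\circ}-Z^\circ\|\le\eta$. By (B.1), the ball of radius $\rho$ around $\lambda^\circ$ lies in $\mathcal K_2(x)$. The constraints (2) have exact polynomial-time separation oracles, so (F2) finds a point of $\mathcal K_2(x)$. The search is stopped at the step bound of (F2) whether or not the example is covered.

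Whenever a point is found, the ball of radius $\rho$ around it lies in $\mathcal K_3(x)$. By the minimax theorem and skew-symmetry,
$$\min_{\lambda'\in\mathcal K_3}\max_{\lambda\in\mathcal K_3}\theta(Z_\lambda,Z_{\lambda'})=\max_{\lambda\in\mathcal K_3}\min_{\lambda'\in\mathcal K_3}\theta(Z_\lambda,Z_{\lambda'})\le0.$$
The inner maximum on the left is convex and Lipschitz in $\lambda'$. One use of (F3) evaluates it, and a second minimizes it. This gives (3).

*Step 3: covered updates give valid cuts.* Consider an update at a covered example $(x,y)$. Write $\widehat Z=Z_{\widehat\lambda}$, and let $\mathcal Lg=\sum_k\widehat\lambda_kg(x_k)$ for functions $g$ on $\mathcal X$. By (B.1),
$$\|\mathcal LZ-\widehat Z\|\le9\Lambda^2\sqrt{T_1}\rho\le\eta.$$
Hence $\mathcal LZ$ satisfies (2) with $j=4$. Since the prediction missed $y$ by more than $\varepsilon$,
$$|\mathcal Lf-f(x)|\ge\varepsilon-(3\sqrt{T_1}+1)\rho\ge\varepsilon/2=2\Gamma s.$$
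Lemma 8 now gives $\Theta(Z(x),\mathcal LZ)\ge s^4-\eta$, with the same $\Theta$ at every update. Using $\|\Theta\|\le1/2$, $\|Z(x)\|\le\Lambda^2$ and $\|\widehat Z\|\le12\Lambda^2$, we obtain
$$\Theta(Z^\circ,\widehat Z)\ge s^4-\eta-7\Lambda^2\eta\ge14\Lambda^2\eta.$$
On the other hand, (3) with $\lambda=\lambda^\circ$ gives
$$\theta(Z^\circ,\widehat Z)\le\eta+12\Lambda^2\eta\le13\Lambda^2\eta.$$
Finally, $\|Z^\circ\|\|\widehat Z\|\rho\le48\Lambda^4\rho\le\Lambda^2\eta$. The cut is therefore a proper halfspace containing the ball of radius $\rho$ around $\Theta$.

The skew-symmetric forms have dimension less than $m^4$. By (F2), there are at most $Cm^8\log(m/\rho)$ covered updates. Adding the $T_1$ stores and substituting the constants proves the theorem. ∎

### B.4 Proof of Proposition 4

*Part (a).* Write an intersection of halfspaces on $\{0,1\}^p$ as $\{x:z_v(x)<0\text{ for all }v\}$, with $|z_v|\ge1$ on the cube. Use the $z_v$ as the first layer. Add one second-layer neuron with pre-activation $1-4\sum_v\psi(z_v)$, with output weight $1$ and output bias $0$. Perturb every parameter independently and uniformly by at most $1/(20(p+1))$. Condition 1 holds for a suitable polynomial $B$.

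Each $z_v$ changes by at most $1/20$. Outside the intersection, the second-layer pre-activation is negative, so the output is the output bias, which is at most $1/20$. Inside the intersection, every first-layer neuron is zero, and the output is a constant exceeding $3/4$.

These two values depend only on the output bias, the output weight and the second-layer bias. A reduction can draw these three numbers itself and convert Boolean labels into responses. Thresholding the learned predictor at $1/2$ then learns the intersection.

*Part (b).* Let $f_0(x)=\sum_{v\le N}\max(\mathbf w_v^\top\bar x,0)$ on $\{0,1\}^{p_0}$, with unknown integer vectors $\mathbf w_v$. Put $p=N(p_0+2)$. Draw the following independently:

- a $p\times p$ matrix $M$ with entries uniform on $[-1,1]$;
- $a_1,\dots,a_N$ uniform on $[1,2]$;
- $a_0,b_1,\dots,b_N$ uniform on $[0,1]$.

Split $\mathbb R^p$ into $N$ blocks. Let $\mathbf e_v$ equal $(\mathbf w_v,1)$ in block $v$ and zero elsewhere, and set $W_v=M^\top\mathbf e_v$. The entries of the $W_v$ depend on disjoint sets of entries of $M$, and each contains a uniform summand with coefficient $1$. They are therefore independent, with densities at most $1/2$. For large enough $B$, Condition 1 holds for
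$$f(x')=a_0+\sum_va_v\max(W_v^\top x'+b_v,0).$$

Let $e(x)$ have block $v$ equal to $(\bar x/a_v,-b_v)$. Then
$$f(M^{-1}e(x))=a_0+f_0(x).$$
Apply Lemma 5 to $\det M$. With probability at least $0.99$, the entries of $M^{-1}$ are at most $2^{\mathrm{poly}(p)}$ in absolute value. Choose a polynomial $B$ so large that $\|M^{-1}e(x)\|_\infty\le2^B$ on this event, and that $f$ has sup-norm Lipschitz constant at most $2^{B/2}-1$.

Round $M^{-1}e(x)$ and $a_0+f_0(x)$ to $B$ bits. The result is an example for $f$ with noise at most $2^{-B/2}$. Computing it needs only polynomially many random bits and no knowledge of the $\mathbf w_v$. A learner for $f$ thus learns $f_0$, and repetition with validation amplifies the success probability. ∎

## C Proofs of Technical Lemmas

### C.1 Lemma 5 and Its Proof

**Lemma 5.** *Let $Q$ be a nonzero multilinear polynomial of degree at most $k$ with integer coefficients. Evaluate it at independent variables with densities at most $2^B$. Then $\mathbb P(|Q|<\gamma^k)\le2^{B+1}k\gamma$ for $0<\gamma\le1$.*

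*Proof.* This standard bound follows by induction on $k$. If $Q$ is constant, then $|Q|\ge1$. Otherwise write $Q=aQ_1+Q_0$, where $a$ is a variable absent from $Q_0$ and $Q_1$, and $Q_1\ne0$ has degree at most $k-1$. By induction, $\mathbb P(|Q_1|<\gamma^{k-1})\le2^{B+1}(k-1)\gamma$. Outside this event, and given the other variables, $|Q|<\gamma^k$ confines $a$ to an interval of length at most $2\gamma$. ∎

### C.2 Lemma 6 and Its Proof

**Lemma 6.** *In each model, $f=c^\top\phi$, where $c$ is a subvector of $(c_\pi)$. At every $B$-bit input, $G\phi$ is a nonzero integer vector and $\|\phi\|_\infty\le G$.*

*Moreover, there are integers $J$ and $\Lambda$, computable from the size parameters, with $J$ and $\log\Lambda$ polynomial, such that the following holds on $\mathcal E$. For every basis, Condition 2 holds on the set of admissible inputs for which (1) is solvable.*

*Proof.* Call a number *moderate* if its absolute value is at most $2$ raised to a polynomial. In each model we construct wires and $w$ such that:

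- parts 1 and 2 of Condition 2 hold with moderate bounds;
- $w$ and every $wu$ are polynomials of degree at most $d$ in $(x,\phi)$, with moderate coefficients.

This suffices. Substituting (1) makes $f$, $w$ and $wu$ linear in $\xi$ with moderate coefficients. Also $q(x)$ is moderate by Cramer's rule, and hence so is $\Xi(x)$.

*Model I.* Take $\phi=(1,h_1,\dots,h_N)$ and $w=1$, and use the $h_v$ as wires. Fix $v$. There are finitely many inputs, so we may shift and rescale $z_v$ until $z_v\ge1$ wherever $h_v=1$, and $z_v\le-1$ wherever $h_v=0$.

These requirements form a feasible system of linear inequalities in at most $p+N$ weights, with $B$-bit coefficients. Cramer's rule, applied to a minimal face, gives a solution with moderate entries. Use this solution as the form defining $h_v$.

*Model II.* Make the same choices. By induction on $v$, the value $z_v$ is a multiple of $2^{-B(v+1)}$ with $|z_v|\le2^{B(v+1)}(p+N+1)^v$. This proves the claims about $\phi$. It also gives $|z_v|\ge1/G$ on admissible inputs.

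*Model III.* Let $g_v=\mathbf 1\{z_v>0\}$, and let $\sigma_v=\alpha+(1-\alpha)g_v$ be the slope of neuron $v$. For a path $\pi$, let $\phi_\pi$ be the value of its starting node times the slopes of its hidden neurons. Expanding $h_v=\sigma_vz_v$ gives
$$h_v=\sum_{\pi\text{ ends at }v}c_\pi\phi_\pi,\qquad f=\sum_{\pi\text{ ends at the output}}c_\pi\phi_\pi.$$
Let $\phi$ list the $\phi_\pi$ in the second sum. They are multiples of $2^{-B(L+1)}$ bounded by $2^B$, and one of them equals $1$.

Similarly, $Gz_v(x)$ is an integer combination of the $c_\pi$ with coefficients at most $G^2\le H$ in absolute value. The bias of $v$ has coefficient $G\neq0$. So (A.1) gives $|z_v|\ge\kappa/G$.

For each neuron $v$, introduce the wire $g_v$ and the wires $g_vz$. Here $z$ ranges over the input coordinates if $v$ is in layer 1, and otherwise over the $\phi_\pi$ ending in the preceding layer. The identities
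$$\sigma_vz=\alpha z+(1-\alpha)g_vz,\qquad g_vz=\frac{\sigma_vz-\alpha z}{1-\alpha}\tag{C.1}$$
have two consequences. First, all $\phi_\pi$, all $z_v$ and $f$ are forms at the required levels. Second, every wire is affine in $x$ and the $\phi_\pi$.

Paths that end below layer $L$ are not coordinates of $\phi$, and we handle them through $w$. For $1\le l<L$, put
$$U_l=\prod_{k=l+1}^L\ \sum_{v\text{ in layer }k}\sigma_v,\qquad w=2^{BL^2}\prod_{l=1}^{L-1}U_l.$$
On admissible inputs each sum is at least $2^{-B}$, so $w\ge1$. On dead inputs, $w=0$.

The function $U_l$ is a sum of coordinates of $\phi$, namely those of the paths that enter layer $l+1$ through a bias. If $\pi$ ends in layer $l<L$, then $\phi_\pi U_l$ is also a sum of coordinates of $\phi$, namely those of the extensions of $\pi$. If $\pi$ ends in layer $L$, then $\phi_\pi$ already equals a coordinate. Hence $w$, and $wu$ for each wire so far, have degree at most $L$ in $(x,\phi)$.

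It remains to make $w$ a form. Expand it into at most $N^{L^2}$ terms, each a constant times a product of $L-1$ bias-path coordinates of $\phi$. Build each product one slope at a time, running through each path from the output backwards.

Every partial product $z$ is again a product of at most $L-1$ coordinates of $\phi$, because a final segment of a bias path has the slopes of another bias path. When the next slope is $\sigma_v$, add the wire $g_vz$. By (C.1), the next partial product is a form, and the new wire has degree at most $L-1$ in $\phi$. Its product with $w$ has degree at most $2L$.

The circuit has at most $2L+L^2$ layers and $(p+N)^{O(L^2)}$ wires. All its coefficients are moderate. ∎

### C.3 Lemma 7 and Its Proof

**Lemma 7.** *Assume $\mathcal E$, and suppose the responses have errors at most $1/(RG)$. From the responses at $x^{(1)},\dots,x^{(r)}$ and $x$, one can decide in polynomial time whether (1) is solvable, and compute $q(x)$ if it is.*

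*Proof.* Put $x^{(r+1)}=x$, let $y_i$ be the response at $x^{(i)}$, and let $v_i=G\phi(x^{(i)})$. Apply (F1) to the lattice generated by
$$\big(e_i,\lfloor RGy_i\rfloor\big),\qquad i\le r+1,$$
where the $e_i$ are the standard basis vectors of $\mathbb R^{r+1}$. The last coordinate of the $i$th generator is within $2$ of $Rc^\top v_i$. Note that $r\le D$.

Suppose (1) is solvable. Cramer's rule gives a nonzero integer relation $\sum_ik_iv_i=0$ with $\|k\|_\infty\le(DG^2)^D$. The corresponding lattice vector has norm at most $3\|k\|_1$. So the vector returned by (F1) has norm at most $K$.

Conversely, take any nonzero lattice vector of norm at most $K$, with coefficients $k$. Then $\|k\|_1\le(D+1)K$, and
$$R\Big|c^\top\sum_ik_iv_i\Big|\le K+2\|k\|_1<R\kappa.$$
The integer vector $\sum_ik_iv_i$ has entries at most $H$ in absolute value, so it vanishes by (A.1). Since $v_1,\dots,v_r$ are independent, $k_{r+1}\ne0$.

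Thus (1) is solvable exactly when the returned vector has norm at most $K$. In that case $q_i=-k_i/k_{r+1}$. ∎

### C.4 Lemma 8 and Its Proof

**Lemma 8.** *Assume Condition 2, and let $\Gamma=\Lambda^{C_0J}$ for a sufficiently large absolute integer $C_0$. For each $s\in(0,1]$ there is a skew-symmetric bilinear form $\Theta$, with $\|\Theta\|\le1/2$, that has the following property.*

*Let $x^*\in\mathcal X$ and $\eta\in(0,1]$. Let $\mathcal L$ be a finite signed combination of evaluations at points of $\mathcal X$, such that $\mathcal LZ$ satisfies (2) with $j=4$ and $x=x^*$. Then*
$$|\mathcal Lf-f(x^*)|\le\Gamma\Big[s+\frac{\Theta(Z(x^*),\mathcal LZ)+\eta}{s^3}\Big].$$

*Proof.* A star denotes evaluation at $x^*$. The notation $O(a)$ means a quantity of absolute value at most $\Lambda^Ca$, where the absolute constant $C$ does not depend on the layer. Write $\mathcal L_wg=\mathcal L(w^2g)$. We may apply $\mathcal L$ and $\mathcal L_w$ to any identity that holds pointwise on $\mathcal X$.

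*Step 1: consequences of (2).* Let $\ell$ and $\ell'$ be linear in $\Xi$ with coefficient norms $O(1)$. Then $\mathcal L\ell^2\ge-O(\eta)$ and $\mathcal L\ell^2=O(1)$. Applying the first bound to $\gamma\ell\pm\ell'$, for $0<\gamma\le1$, gives
$$|\mathcal L(\ell\ell')|\le\frac\gamma2\mathcal L\ell^2+\frac1{2\gamma}\mathcal L\ell'^2+O(\eta/\gamma).\tag{C.2}$$
This applies to $w(u-u^*)$ whenever $u$ is a wire, an input coordinate or a form.

For an input deviation $\Delta=x_i-x_i^*$, the last constraint in (2) gives $\mathcal L_w\Delta=O(\eta)$ and $\mathcal L_w\Delta^2=O(\eta)$. For the wires, define
$$E_j=\eta+\sum_{u\text{ in layers}\le j}\Big(|\mathcal L_w(u-u^*)|+|\mathcal L_w(u-u^*)^2|\Big).$$
Let $\zeta$ and $\zeta'$ be deviations of forms at level $j$ from their starred values. Expanding them and using (C.2) gives
$$\mathcal L_w\zeta=O(E_{j-1}),\qquad\mathcal L_w(\zeta\zeta')=O(E_{j-1}).\tag{C.3}$$

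*Step 2: one wire.* Let $u$ be a wire in layer $j$ with form $z$. Put $\Delta=u-u^*$ and $\zeta=z-z^*$. Define
$$\omega_u=\begin{cases}uz&\text{if }u=\mathbf 1\{z>0\},\\u&\text{if }u=\max(z,0),\\0&\text{if }u=gz,\end{cases}\qquad\qquad G_u=\mathcal L_w(\omega_u^*-\omega_u).$$
We claim that
$$|\mathcal L_w\Delta|+|\mathcal L_w\Delta^2|\le4\Lambda^3G_u+O(E_{j-1}).\tag{C.4}$$

*Indicator wire.* Since $u\in\{0,1\}$, we have $\Delta^2=-\operatorname{sgn}(z^*)\Delta$. Therefore
$$u^*z^*-uz=|z^*|\Delta^2-u^*\zeta-\Delta\zeta.$$
Use $|z^*|\ge1/\Lambda$, (C.3), and (C.2) with $\gamma=1/\Lambda$. This gives
$$G_u\ge\frac{|\mathcal L_w\Delta^2|}{2\Lambda}-O(E_{j-1}).$$
Since $|\mathcal L_w\Delta|=|\mathcal L_w\Delta^2|$, the claim follows.

*ReLU wire.* Expanding $u(u-z)=0$ around the starred values gives
$$-\Delta=\frac{\Delta^2-\Delta\zeta}{|z^*|}-\mathbf 1\{z^*>0\}\zeta.$$
Every wire is bounded by $\Lambda^2$, since $|u|\le|wu|$. Hence $\Lambda^{-1}\le|z^*|\le\Lambda^3$. By (C.3) and (C.2) with $\gamma=1$,
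$$G_u=-\mathcal L_w\Delta\ge\frac{|\mathcal L_w\Delta^2|}{2\Lambda^3}-O(E_{j-1}).$$
In particular $|\mathcal L_w\Delta|\le G_u+O(E_{j-1})$, and the claim follows.

*Product wire.* With $\mu=g-g^*$, we have $\Delta=g^*\zeta+z^*\mu+\mu\zeta$. So $\mathcal L_w\Delta=O(E_{j-1})$ by (C.3). The identity $u(u-z)=0$ holds here too, and it gives
$$\Delta^2-\Delta\zeta=-u^*(\Delta-\zeta)-(u^*-z^*)\Delta.$$
Applying $\mathcal L_w$ and (C.2) with $\gamma=1$ yields $\mathcal L_w\Delta^2=O(E_{j-1})$. This proves (C.4).

*Step 3: all layers.* Summing (C.4) over layer $j$ gives
$$E_j\le QE_{j-1}+4\Lambda^3\sum_{u\text{ in layer }j}G_u,$$
where $Q=\Lambda^C$. Iterating from $E_0=\eta$, we obtain
$$E_J\le Q^J\eta+\mathcal L_w(\Omega^*-\Omega),\qquad\Omega=4\Lambda^3\sum_{j=1}^JQ^{J-j}\sum_{u\text{ in layer }j}\omega_u.\tag{C.5}$$
The function $\Omega$ depends on neither $x^*$ nor $\mathcal L$.

Each of $w^2\Omega$, $w^2$, $w$ and $1$ is a quadratic form in $\Xi$, and hence a linear function of $Z$, with coefficient norm at most $\Lambda^{CJ}$. For two such linear functions $F$ and $F'$, the map $(Z,Z')\mapsto F(Z)F'(Z')-F'(Z)F(Z')$ is a skew-symmetric bilinear form.

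Let $\Theta_1$ be this form for the pair $(w^2\Omega,w^2)$, and $\Theta_2$ for the pair $(w,1)$. Their values at $(Z(x^*),\mathcal LZ)$ are
$$b_1=w^{*2}\,\mathcal L_w(\Omega^*-\Omega),\qquad b_2=\mathcal L(w^*-w).$$
Since $E_J>0$ and $1\le w^*\le\Lambda^2$, (C.5) gives
$$E_J\le w^{*2}E_J\le b_1+\Lambda^4Q^J\eta.\tag{C.6}$$

*Step 4: removing the weight.* Put $\tau=f-f^*$ and $\chi=w-w^*$. Both are linear in $\Xi$, and both are deviations of forms at level $J+1$. By (C.3), $\mathcal L(w\tau)^2$ and $\mathcal L(w\chi)^2$ are $O(E_J)$. Then (C.2), with $\ell=1$ and $\gamma=s^2$, gives
$$|\mathcal L(w\tau)|+|\mathcal L(w\chi)|=O(s^2+E_J/s^2).$$
The identity $\chi^2=w\chi-w^*\chi$ therefore yields
$$\mathcal L\chi^2=w^*b_2+O(s^2+E_J/s^2).$$
Next apply (C.2) with $\ell=\tau$, $\ell'=\chi$ and $\gamma=s$:
$$|\mathcal L(\chi\tau)|\le\frac{w^*b_2}{2s}+O(s+E_J/s^3).$$
We have $w^*\tau=w\tau-\chi\tau$, $w^*\ge1$, and $\mathcal Lf-f^*=\mathcal L\tau+O(\eta)$. Together with (C.6), these give, for some $Q'=\Lambda^C$,
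$$|\mathcal Lf-f^*|\le\frac{b_2}{2s}+Q'\Big[s+\frac{b_1+\Lambda^4Q^J\eta}{s^3}\Big].$$

Take $\Theta=(Q'\Theta_1+s^2\Theta_2/2)/\Gamma$. For $C_0$ large enough, $\|\Theta\|\le1/2$ and $\Gamma\ge Q'\Lambda^4Q^J$. This proves the lemma. ∎
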